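\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dh}{\mathbb{D}^h}
\newcommand{\rp}{\mathsf{r}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dictionary Learning Based Regularization under Mesh Refinement:\\ Collapse of the Dictionary and the Total Variation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we determine the continuum limit of blind $\ell^1$ dictionary learning, used as a regularizer for nonlinear inverse problems such as quantitative MRI. We consider orthogonal dictionaries for overlapping, centred patches of a planar image. If the physical size of the patches tends to zero, then, however many pixels they contain, the regularizer $\Gamma$-converges to a rotated anisotropic total variation, to its Huber version, or to the Dirichlet energy. All that is learned in the limit is one rotation angle. The dictionary collapses: for every image and forward operator, asymptotically all of the sparse code is carried by at most two atoms, and these are linear ramps. We prove this in a non-asymptotic form, with an absolute constant and a sharp rate. Stationary points also converge to total variation reconstructions, and overcomplete dictionaries give almost exactly the isotropic model. Finally, we describe two regimes that escape the collapse: a regularization weight below the patch size, and patches of fixed physical size.
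\end{abstract}

\section{Introduction}
Quantitative magnetic resonance imaging (qMRI) estimates maps of tissue parameters from a series of undersampled Fourier measurements. When the Bloch dynamics is built into the forward model \cite{DHP}, the task is to solve a nonlinear inverse problem $f^\delta=F(u_{true})+\text{noise}$. Total variation (TV) regularization \cite{ROF} stabilizes such problems, but it imposes one fixed image model and reduces contrast \cite{SC}. The latter is a serious defect when the values of $u$ are the object of interest.

Blind dictionary learning is a widely used alternative \cite{EA,RB11,RB15,RNF}. The $p\times p$ patches of the unknown image are collected in a matrix $Pu$ and are required to have sparse codes $C$ in a dictionary $D$, which is optimized together with the image. Dong, Hinterm\"uller and Sirotenko \cite{DHS} brought this approach to model-based qMRI. On a grid of mesh size $h$, their objective has the form
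\begin{equation}\label{eq:intro}
 \frac12\|F(u)-f^\delta\|^2+\frac\alpha2\|\nabla^hu\|_{L^2}^2
 +\lambda\Big(\frac12\|Pu-DC\|_F^2+\beta\|C\|_1\Big),
\end{equation}
where $D$ is an orthogonal matrix with $K=p^2$ columns $d_i$, the \emph{atoms}. They aim at a formulation that is independent of the resolution, is richer than handcrafted priors, and has less contrast bias than TV. They leave open whether the method identifies a good dictionary and how its parameters should be chosen.

The dictionary term depends on the mesh even in the function space formulation of \cite{DHS}. These aims and questions therefore lead to one problem: \emph{what does \eqref{eq:intro} compute, and what does it learn, as $h\to0$?}

We solve this problem. Let $\ell=ph$ be the physical side length of a patch, and let $P$ subtract the mean of each patch. (Without this standard step the limit is degenerate; see Proposition~\ref{prop:raw}.) The effective parameters turn out to be
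\begin{equation}\label{eq:params}
 \kappa=\lambda\sigma^2,\qquad \mu=\frac{\lambda\beta\sigma}{h},\qquad\text{where }\sigma^2=\frac{p^2(p^2-1)}{12}.
\end{equation}
As $\ell\to0$, the dictionary term, minimized over $D$ and $C$, $\Gamma$-converges to
\begin{equation}\label{eq:introT}
 \cT(u)=\min_{\theta}\int_\Omega\psi(e_\theta\cdot\nabla u)+\psi(e_\theta^\perp\cdot\nabla u),\qquad e_\theta=(\cos\theta,\sin\theta),
\end{equation}
where $\psi$ is the Huber function with curvature $\kappa$ and asymptotic slope $\mu$. Of the $K(K-1)/2$ degrees of freedom of the dictionary, only the angle $\theta$ remains.

The dictionary itself degenerates. Let $V\subset\R^K$ be the plane of centred affine patches, which we call \emph{ramps}, and let $C_i$ be the row of $C$ that belongs to $d_i$. Suppose that the data term is $\Lambda$-Lipschitz in $L^1$. In the simplest case of exact coding, $Pu=DC$, we show that every global minimizer satisfies
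\begin{equation}\label{eq:introcollapse}
 \sum_{i=1}^K\dist(d_i,V)^2\,\|C_i\|_1\le A\sqrt{\frac{\Lambda\ell}{\mu}}\;\|C\|_1
\end{equation}
with an absolute constant $A$. At most two orthonormal atoms can be close to a plane, so all other atoms become idle. No smoothness of the true image is assumed. The collapse occurs even for a noise-free sharp edge, whose patches are far from ramps. In that case the joint minimization blurs the edge until ramps represent it.

\paragraph{Contributions}
\begin{enumerate}
\item We prove the collapse estimate for finite $\lambda$ as well, and for approximate minimizers (Theorem~\ref{thm:collapse}). Its rate is sharp (Theorem~\ref{thm:sharp}). The main tool is an inequality showing that a tight frame in the plane is, on average, less sparse than the orthonormal bases aligned with its own vectors (Lemma~\ref{lem:frame}). Identifiability results such as \cite{GS} concern prescribed training vectors. Here the training vectors are overlapping patches of an unknown image, which adapts to the dictionary.

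\item We identify the continuum limit for every choice of $p$ with $ph\to0$ (Theorem~\ref{thm:limit}). The closest earlier results are due to Cai, Dong, Osher and Shen \cite{CDOS} and to Dong, Shen and Xie \cite{DSX}. They prove $\Gamma$-convergence, in Sobolev topologies, for prescribed wavelet frames whose bands are weighted to match a prescribed differential operator. Limits of prescribed lattice energies are treated in \cite{AC,CGL}. In our setting the filters are unknowns, their number may diverge, and we obtain compactness in $L^1$ and determine the optimal filters. Different learning problems are studied in \cite{CHP}, a convex convolutional model in function space, and in \cite{CP}, where consistency with TV is imposed on the learned filters. Rotated anisotropic TV has been used as a handcrafted model in \cite{BBDNR}. We borrow the use of mollification and Jensen's inequality from \cite{BBM,Ponce}, and the balancing of the mollification scale from error estimates for discrete TV \cite{WL}.

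\item We show that the TV limit depends neither on global optimization nor on orthogonality. For fixed $p$, all stationary points converge, along subsequences, to stationary points of an anisotropic TV type model (Theorem~\ref{thm:stationary}). Learning $n$ normalized atoms gives the isotropic Huber-TV functional up to a factor $1/\cos(\pi/2n)$ (Theorem~\ref{thm:over}).

\item We give two ways to avoid the collapse. For piecewise constant images and stable forward operators, the blind dictionary is asymptotically as good as one trained on the true image if $\delta^2\ll\mu\ll\ell$ (Theorem~\ref{thm:ident}). If $\ell$ is kept fixed, the regularizer has a nonlocal, resolution-independent limit (Theorem~\ref{thm:fixed}).
\end{enumerate}
The results concern the $\ell^1$ penalty and planar periodic images. They do not contradict the good reconstructions reported at a fixed resolution. They show that, with patches of a fixed number of pixels, any gain over TV type models is an effect of finite resolution.

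\section{Dictionary learning based regularization and its scaling}\label{sec:model}
We write $A$ for absolute constants, which may change from line to line, and $\lesssim$ for inequalities up to such constants. A subscript $p$ allows dependence on $p$. The Euclidean and $\ell^1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$. Integrals without a domain are over the torus $\Omega=\R^2/\mathbb Z^2$.

\subsection{The discrete problem}
Let $U=\{u\in L^1(\Omega):a\le u\le b\}$, with the $L^1$ metric. For $h=1/N$, let $U_h\subset U$ consist of the functions with a constant value $u_j$ on each pixel $\Omega_j=h(j+[0,1)^2)$, $j\in\mathbb Z_N^2$. We denote pixel averaging by $\Dh$ and the forward difference gradient by $\nabla^h$. Let $2\le p\le N$, $Q=\{0,\dots,p-1\}^2$, $K=p^2$ and $\ell=ph$. The $j$-th column of $Pu$ is the centred patch
\[
 P_ju=\Big(u_{j+q}-\frac1K\sum_{q'\in Q}u_{j+q'}\Big)_{q\in Q}\in\R^K .
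\]
We replace the first term of \eqref{eq:intro} by a general data term $\Phi:U\to[0,\infty)$ and allow $\alpha\ge0$.

\begin{assumption}[On the data term]
We always assume (A1). The other conditions are used only where stated.
\begin{itemize}
\item[(A1)] $\Phi$ is continuous.
\item[(A2)] $|\Phi(u)-\Phi(v)|\le\Lambda\|u-v\|_{L^1}$ for all $u,v\in U$, with some $\Lambda>0$.
\item[(A3)] There is a bounded continuous map $\Phi':U\to L^1(\Omega)$ such that the directional derivative of $\Phi$ at $u$ in direction $z-u$ is $\int\Phi'(u)(z-u)$ for all $u,z\in U$.
\end{itemize}
\end{assumption}

\begin{remark}[The qMRI model]
In qMRI one has $\Phi(u)=\frac12\sum_l\|S_l\mathcal F\pi_l(u)-f_l^\delta\|^2$. Here $\mathcal F$ is the Fourier transform, the $S_l$ are sampling masks, and the pointwise Bloch maps $\pi_l$ are smooth \cite[Theorem 1]{DHS}. Thus
\[
 \Phi'(u)=\operatorname{Re}\sum_l\overline{\pi_l'(u)}\;\mathcal F^*S_l\big(\mathcal F\pi_l(u)-f^\delta_l\big),
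\]
and (A1) and (A3) hold. If finitely many frequencies are sampled, $\Phi'$ is bounded in $L^\infty$, which gives (A2). The same holds for equidistant Cartesian masks if $\mathcal F^*S_lf_l^\delta\in L^\infty$, since $\mathcal F^*S_l\mathcal F$ is then a finite combination of translations. As in \cite{DHS}, we write the analysis for scalar $u$. For $u=(\rho,T_1,T_2)$ with one dictionary per channel, our estimates are applied channel by channel, and each channel gets its own angle.
\end{remark}

\subsection{Effective parameters}
Let $\bar q$ be the centre of $Q$. The map
\[
 \rp:\R^2\to\R^K,\qquad(\rp\xi)_q=\xi\cdot(q-\bar q)/\sigma,
\]
is an isometry onto the plane $V$ of ramps. For $u\in L^1(\Omega)$, define the patch field $Xu=P_j\Dh u/(\sigma h)$ on $\Omega_j$. Since $\sqrt{12}\le p^2/\sigma\le4$, we have
\begin{equation}\label{eq:consistent}
 \|Xu\|_{L^2}\le\frac4\ell\|u\|_{L^2},\qquad
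 \|Xz-\rp\nabla z\|_{L^\infty}\lesssim\ell\,\|\nabla^2z\|_{L^\infty}\quad\text{for smooth }z.
\end{equation}
For $u\in U_h$, summation by parts gives, on $\Omega_j$,
\begin{equation}\label{eq:average}
 (\rp^\top Xu)_1=\sum_{q\in Q}\frac{q_1(p-q_1)}{2\sigma^2}\;\frac{u_{j+q}-u_{j+q-(1,0)}}h ,
\end{equation}
and likewise for the second component. The weights are nonnegative and sum to one.

Let $c:\Omega\to\R^K$ equal the $j$-th column of $C/(\sigma h)$ on $\Omega_j$. With \eqref{eq:params}, the dictionary term of \eqref{eq:intro} is $\int\frac\kappa2|Xu-Dc|^2+\mu|c|_1$. Put $\gamma=\mu/\kappa$ and
\begin{equation}\label{eq:psi}
 \psi(t)=\psi_{\kappa,\mu}(t)=\min_{c\in\R}\ \frac\kappa2(t-c)^2+\mu|c|
 =\begin{cases}\kappa t^2/2,&|t|\le\gamma,\\ \mu|t|-\mu\gamma/2,&|t|>\gamma,\end{cases}
\end{equation}
and let $\Psi(y)=\sum_i\psi(y_i)$. For $D$ in the orthogonal group $O_K$, the optimal code $c_i$ is obtained by soft thresholding $\langle d_i,Xu\rangle$ at level $\gamma$. From now on $c$ and $C$ denote optimal codes. The problem reduces to minimizing
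\begin{equation}\label{eq:Ph}\tag{$P_h$}
 J_h(u,D)=\Phi(u)+\frac\alpha2\|\nabla^hu\|_{L^2}^2+\cR_h(u,D),\qquad \cR_h(u,D)=\int\Psi(D^\top Xu),
\end{equation}
over $U_h\times O_K$. We also admit the two limiting cases $\kappa=\infty$ and $\mu=\infty$, but not both at once. The first is exact coding, with $\psi(t)=\mu|t|$ and $\gamma=0$. In the second, $\psi(t)=\kappa t^2/2$ and $c=0$.

The function $\psi$ is convex, $\phi(y):=\psi(\sqrt y)$ is concave, and both vanish at zero. Consequently $\psi(t)/t$ is nondecreasing and $\psi(t)/t^2$ is nonincreasing for $t>0$. In particular $t\psi'(t)\le2\psi(t)$, and $\sqrt\psi$ is subadditive. The same properties give
\begin{gather}
 \psi(|y|)\le\Psi(y)\le\psi(|y|_1),\label{eq:sandwich}\\
 \psi(t+t')\le(1+2\eps)\psi(t)+\eps\,\psi(t'/\eps)\qquad(0<\eps\le\tfrac12).\label{eq:perturb}
\end{gather}
For $\kappa<\infty$, subadditivity of $\sqrt\psi$ and Minkowski's inequality show that
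\begin{equation}\label{eq:lip}
 Y\mapsto\Big(\int\Psi(D^\top Y)\Big)^{1/2}\quad\text{is $\sqrt{\kappa/2}$-Lipschitz on $L^2(\Omega,\R^K)$.}
\end{equation}

\subsection{Uncentred patches}
The framework of \cite{DHS} allows any linear patch operator, and the experiments there use uncentred patches. Centring is a common preprocessing step \cite{MBP}. The next result explains why we need it under mesh refinement.

\begin{proposition}[Degeneracy without centring]\label{prop:raw}
Replace $P_ju$ by $(u_{j+q})_{q\in Q}$ in \eqref{eq:intro}, and put $\kappa_0=\lambda p^2/h^2$, $\mu_0=\lambda\beta p/h^2$ and $\psi_0=\psi_{\kappa_0,\mu_0}$.
\begin{itemize}
\item[(i)] If $\kappa_0,\mu_0$ are fixed, $\ell\to0$ and $U_h\ni u_h\to u$, then the dictionary term, minimized over $D$ and $C$, tends to the pointwise penalty $\int\psi_0(u)$.
\item[(ii)] If (A2) holds, $0<\beta\le pa$ and $\Lambda\ell\le\mu$, then the only minimizing image is $u\equiv a$.
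\end{itemize}
\end{proposition}
\begin{proof}
Let $Yu=(u_{j+q})_q/p$ on $\Omega_j$, and let $e=(1,\dots,1)/p$. After minimization over $C$, the dictionary term is $\int\sum_i\psi_0(\langle d_i,Yu\rangle)$. In (i) we have $\|Yu_h-ue\|_{L^2}\to0$. For the field $ue$, the minimum over $D$ is $\int\psi_0(u)$ by \eqref{eq:sandwich}. Now apply \eqref{eq:lip}.

In (ii), $\psi_0$ is affine with slope $\mu_0$ on $[a,\infty)$. Hence the term is at least
\[
 \int\psi_0(\langle e,Yu\rangle)=\psi_0(a)+\mu_0\|u-a\|_{L^1},
\]
with equality for $u\equiv a$ and $d_1=e$. Since $\mu_0=(p^2/\sigma)\mu/\ell>\Lambda$, the claim follows.
\end{proof}

\section{Collapse of the dictionary and the continuum limit}\label{sec:main}
Let $G_s$ be the Gaussian density on $\R^2$ with covariance $s^2I$. For a convex function $W:\R^2\to[0,\infty)$ of at most quadratic growth and $u\in U$, we define
\[
 \int W(\nabla u):=\sup_{s>0}\int W(\nabla G_s*u).
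\]
By Jensen's inequality the supremum is a monotone limit as $s\downarrow0$. It is the usual integral if $u\in H^1(\Omega)$, and it is the total variation if $W=|\cdot|$. Put
\[
 \psi_\theta(\xi)=\psi(e_\theta\cdot\xi)+\psi(e_\theta^\perp\cdot\xi),\qquad
 \cT_\theta(u)=\int\psi_\theta(\nabla u),\qquad \cT(u)=\min_\theta\cT_\theta(u).
\]
As a supremum of continuous functions, $\cT_\theta(u)$ is jointly lower semicontinuous in $(\theta,u)$. Hence the minimum is attained and $\cT$ is lower semicontinuous. The limit problem is to minimize
\begin{equation}\label{eq:P}\tag{$P$}
 J(u)=\Phi(u)+\frac\alpha2\|\nabla u\|_{L^2}^2+\cT(u)
\end{equation}
over $U$, where the middle term is absent if $\alpha=0$. Since $\psi_\theta(\xi)\ge\psi(|\xi|)$, the sublevel sets of $\cT$ are bounded in $BV(\Omega)$, and a minimizer exists.

We measure how much the code uses atoms other than ramps by the \emph{defect}
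\[
 \Delta_h(u,D)=\mu\sum_i\dist(d_i,V)^2\,\|c_i\|_{L^1},
\]
with $\Delta_h=0$ if $\mu=\infty$. In the variables of \eqref{eq:intro}, it equals $\lambda\beta\sum_i\dist(d_i,V)^2\|C_i\|_1$.

\subsection{An inequality for tight frames in the plane}
A dictionary $D\in O_K$ acts on ramps through the vectors $m_i=\rp^\top d_i\in\R^2$, which satisfy $\sum_im_im_i^\top=I$. For any family with this property we write
\[
 m_i=|m_i|e_{\theta_i},\qquad w_i=|m_i|^2\in[0,1],\qquad \omega_i=\frac{1+w_i}2 .
\]
Then $\sum_iw_i=2$. If the family comes from a dictionary, $1-w_i=\dist(d_i,V)^2$.

\begin{lemma}[Frame inequality]\label{lem:frame}
If $\sum_im_im_i^\top=I$, then for every $\xi\in\R^2$
\begin{equation}\label{eq:frame}
 \sum_i\frac{w_i}2\,\psi_{\theta_i}(\xi)\le\sum_i\omega_i\,\psi\Big(\frac{m_i\cdot\xi}{\sqrt{\omega_i}}\Big)\le\sum_i\psi(m_i\cdot\xi).
\end{equation}
\end{lemma}
The left-hand side is an average over orthonormal bases, and its weights do not depend on $\xi$. This will allow us to choose one basis for the whole image.

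\begin{proof}
The second inequality follows from the concavity of $\phi$. If $\mu=\infty$, the first is an identity. Otherwise
\[
 \phi(y)=\frac\mu4\int_{\gamma^2}^\infty\min(y,t)\,t^{-3/2}\,dt .
\]
Both sides are linear in $\phi$, so it suffices to treat $\phi(y)=\min(y,t)$. After rescaling $t$ we may assume $|\xi|=1$. Put $y_i=(m_i\cdot\xi)^2$, so that $\sum_iy_i=1$. The claim becomes
\[
 \frac12\sum_i\big[\min(y_i,w_it)+\min(w_i-y_i,w_it)\big]\le\sum_i\min(y_i,\omega_it).
\]
By concavity, $\min(y_i,\omega_it)\ge\frac12\min(y_i,w_it)+\frac12\min(y_i,t)$. It remains to show that
\[
 S:=\sum_i\min(w_i-y_i,w_it)\le\sum_i\min(y_i,t).
\]
We have $S\le\min(1,2t)$. This settles the case where no $y_i$ exceeds $t$, and the case where at least two do. Suppose that only $y_1$ exceeds $t$. Then $t<1$, the right-hand side equals $1+t-y_1$, and
\[
 S\le w_1-y_1+(2-w_1)t=1+t-y_1-(1-w_1)(1-t).\qedhere
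\]
\end{proof}

The middle term of \eqref{eq:frame} suggests the convex function
\[
 \Psi_D(Y)=\sum_i\omega_i\,\psi\big(\langle d_i,Y\rangle/\sqrt{\omega_i}\big)=\sum_i\psi_{\kappa,\sqrt{\omega_i}\mu}(\langle d_i,Y\rangle),\qquad Y\in\R^K .
\]
Insert the optimal code for the weight $\mu$ into the minimum \eqref{eq:psi} for the weight $\sqrt{\omega_i}\mu$. Since $1-\sqrt{\omega_i}\ge(1-w_i)/4$, we obtain
\begin{equation}\label{eq:gain}
 \int\Psi_D(Xu)\le\cR_h(u,D)-\tfrac14\Delta_h(u,D).
\end{equation}

We next extend Lemma~\ref{lem:frame} to patches that are only close to ramps. Estimating the error atom by atom would lose a factor $\sqrt K$. We avoid this by tilting the plane $V$ until it contains the patch.

\begin{lemma}[Dimension-free perturbation]\label{lem:tilt}
For all $D\in O_K$, $Y\in\R^K$, $\xi\in\R^2$ and $0<\eps\le\frac12$,
\[
 \sum_i\frac{w_i}2\psi_{\theta_i}(\xi)\le\Psi_D(Y)+A\eps\Big[\psi(|\xi|)+\psi\big(|Y-\rp\xi|/\eps\big)\Big].
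\]
\end{lemma}
\begin{proof}
Put $E=Y-\rp\xi$, $g=\rp^\top Y$ and $\varrho=|Y|$. Then $|g-\xi|\le|E|$ and $\varrho^2-|g|^2\le|E|^2$. We first show that
\begin{equation}\label{eq:tilt}
 \sum_i\frac{w_i}2\psi_{\theta_i}(g)\le\Psi_D(Y)+A\eps\big[\psi(\varrho)+\psi(|E|/\eps)\big].
\end{equation}
We may assume $\varrho>0$. Choose a unit vector $n$ with $g=|g|n$, and define
\[
 \tilde m_i=\langle d_i,Y/\varrho\rangle\,n+\langle d_i,\rp n^\perp\rangle\,n^\perp .
\]
The vectors $Y/\varrho$ and $\rp n^\perp$ are orthonormal, so $\sum_i\tilde m_i\tilde m_i^\top=I$. Moreover $\tilde m_i\cdot\varrho n=\langle d_i,Y\rangle$, and
\[
 \sum_i|\tilde m_i-m_i|^2=|Y/\varrho-\rp n|^2=2(1-|g|/\varrho)\le2|E|^2/\varrho^2 .
\]
For $m=|m|e_\theta$ in the unit disc, put
\[
 H_i(m)=\frac{|m|^2}2\psi_\theta(\varrho n)-\omega\,\phi\big(\langle d_i,Y\rangle^2/\omega\big),\qquad\omega=\frac{1+|m|^2}2 .
\]
Lemma~\ref{lem:frame} gives $\sum_iH_i(\tilde m_i)\le0$. We have $\psi_\theta(\varrho n)\le2\psi(\varrho)$ and $|\partial_\theta\psi_\theta(\varrho n)|\le4\psi(\varrho)$. For $y\le\varrho^2$ we also have $0\le\partial_\omega[\omega\phi(y/\omega)]\le\phi(y/\omega)\le2\psi(\varrho)$. Hence $H_i$ is Lipschitz, with $|\nabla H_i(m)|\lesssim|m|\psi(\varrho)$ almost everywhere. By the Cauchy--Schwarz inequality,
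\[
 \sum_iH_i(m_i)\lesssim\psi(\varrho)\sum_i(|m_i|+|\tilde m_i|)\,|m_i-\tilde m_i|\lesssim\frac{\psi(\varrho)}{\varrho}|E|
 \le\eps\max\big\{\psi(\varrho),\psi(|E|/\eps)\big\}.
\]
The last step uses the monotonicity of $\psi(t)/t$. Since $\psi_\theta(g)\le\psi_\theta(\varrho n)$, this proves \eqref{eq:tilt}.

Finally, \eqref{eq:perturb} gives $\psi_\theta(\xi)\le\psi_\theta(g)+4\eps\psi(\varrho)+2\eps\psi(|E|/\eps)$. Together with $\psi(\varrho)\le2\psi(|\xi|)+2\psi(|E|)$, this proves the lemma.
\end{proof}

\subsection{Comparison with the limit functional}
We need two smoothing estimates that are uniform in $p$. Their proofs are given in Appendix A. For $u\in U_h$, let $u^\sharp=\ell^{-2}\mathbf 1_{[0,\ell]^2}*u$, which is a Lipschitz function in $U$.

\begin{lemma}[Patches control local averages]\label{lem:local}
For $u\in U_h$,
\[
 \int\psi(|\nabla u^\sharp|)\lesssim\int\psi(|Xu|),\qquad
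 \|\nabla u^\sharp\|_{L^1}+\frac1\ell\|u^\sharp-u\|_{L^1}\lesssim\|Xu\|_{L^1},\qquad
 \|\nabla u^\sharp\|_{L^2}\le\|\nabla^hu\|_{L^2}.
\]
\end{lemma}

Let $V_n\subset\R^K$ consist of the mean-zero restrictions to $Q$ of polynomials of degree at most $n$, so that $V_1=V$. Let $D_\theta\in O_K$ be a dictionary whose first two atoms are $\rp e_\theta$ and $\rp e_\theta^\perp$, and whose first $\dim V_n$ atoms span $V_n$ for every $n$.

\begin{lemma}[Patches of smoothed images]\label{lem:taylor}
Let $z\in U$ be Lipschitz, $0<\eps\le\frac12$ and $v=G_{\ell/\eps}*z$. Then, for every $\theta$,
\[
 \int\psi\big(|Xv-\rp\nabla v|/\eps\big)\lesssim\int\psi(|\nabla z|),\qquad
 \cR_h(\Dh v,D_\theta)\le(1+A\eps)\,\cT_\theta(z).
\]
\end{lemma}

The second inequality is our upper bound for $\cR_h$. The matching lower bound holds for every image and every dictionary.

\begin{proposition}[Fundamental lower bound]\label{prop:lower}
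Let $(u,D)\in U_h\times O_K$, $0<\eps\le\frac12$ and $v=G_{\ell/\eps}*u^\sharp$. Then
\begin{equation}\label{eq:lower}
 \cT(v)+\tfrac14\Delta_h(u,D)\le(1+A\eps)\,\cR_h(u,D).
\end{equation}
Moreover $v\in U$, $\|\nabla v\|_{L^2}\le\|\nabla^hu\|_{L^2}$ and $\|v-u\|_{L^1}\lesssim(\ell/\eps)\|Xu\|_{L^1}$.
\end{proposition}
\begin{proof}
The last three assertions follow from Lemma~\ref{lem:local} and the bound $\|G_s*z-z\|_{L^1}\lesssim s\|\nabla z\|_{L^1}$.

Apply Lemma~\ref{lem:tilt} with $Y=Xv(x)$ and $\xi=\nabla v(x)$, and integrate. This gives
\[
 \cT(v)\le\sum_i\frac{w_i}2\cT_{\theta_i}(v)\le\int\Psi_D(Xv)+A\eps\int\Big[\psi(|\nabla v|)+\psi\big(|Xv-\rp\nabla v|/\eps\big)\Big].
\]
By Jensen's inequality and Lemmas~\ref{lem:taylor} and~\ref{lem:local}, the last integral is at most $A\int\psi(|Xu|)$. By \eqref{eq:sandwich}, this is at most $A\cR_h(u,D)$.

The map $u\mapsto\Dh v$ is linear and positive, preserves constants, and commutes with grid translations. Thus
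\begin{equation}\label{eq:convexcomb}
 Xv\ \text{ is a convex combination of grid translates of }\ Xu.
\end{equation}
Since $\Psi_D$ is convex, $\int\Psi_D(Xv)\le\int\Psi_D(Xu)$. Now use \eqref{eq:gain}.
\end{proof}

\subsection{The main theorems}
\begin{theorem}[Collapse of the dictionary]\label{thm:collapse}
Let (A2) hold, let $\mu<\infty$, and suppose that $\eps:=\sqrt{\Lambda\ell/\mu}\le\frac12$. Then every $(u,D)\in U_h\times O_K$ satisfies
\begin{equation}\label{eq:collapse}
 \tfrac14\Delta_h(u,D)\le J_h(u,D)-\min J_h+A\eps\big(\cR_h(u,D)+\mu\gamma\big).
\end{equation}
There is a set $I$ of at most two indices such that $\mu\sum_{i\notin I}\|c_i\|_{L^1}\le3\Delta_h(u,D)$. Furthermore,
\begin{equation}\label{eq:energy}
 |\min J_h-\min J|\le A\eps\,(\min J+\mu\gamma).
\end{equation}
The constant $A$ is absolute. In particular, it does not depend on $p$, $h$, $\alpha$, $\kappa$, $\mu$ or $\Phi$.
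\end{theorem}
\begin{proof}
Write $R=\cR_h(u,D)$, and let $v$ be as in Proposition~\ref{prop:lower}. We have $\mu|t|\le\psi(t)+\mu\gamma$ and $\Lambda\ell/\eps=\eps\mu$. Hence $\Lambda\|v-u\|_{L^1}\lesssim\eps(R+\mu\gamma)$, and \eqref{eq:lower} gives
\begin{equation}\label{eq:down}
 J(v)+\tfrac14\Delta_h(u,D)\le J_h(u,D)+A\eps(R+\mu\gamma).
\end{equation}
Conversely, let $z\in U$ be Lipschitz and put $z_h=\Dh(G_{\ell/\eps}*z)\in U_h$. Then $\|\nabla^hz_h\|_{L^2}\le\|\nabla z\|_{L^2}$, and
\[
 \Lambda\|z_h-z\|_{L^1}\lesssim\eps\mu\|\nabla z\|_{L^1}\le\eps(\cT(z)+\mu\gamma).
\]
Lemma~\ref{lem:taylor}, with an optimal angle for $z$, yields
\begin{equation}\label{eq:up}
 \min J_h\le J(z)+A\eps(\cT(z)+\mu\gamma).
\end{equation}
Take $z=v$ and note that $\cT(v)\lesssim R$. Then \eqref{eq:down} and \eqref{eq:up} give \eqref{eq:collapse}.

The set $I=\{i:w_i>2/3\}$ has at most two elements, since $\sum_iw_i=2$. For $i\notin I$ we have $\dist(d_i,V)^2\ge1/3$. This proves the second assertion.

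Finally, let $u^*$ minimize $J$. Taking $z=G_t*u^*$ in \eqref{eq:up} and letting $t\downarrow0$ gives the upper bound for $\min J_h$ in \eqref{eq:energy}. The lower bound follows from \eqref{eq:down} at a minimizer of $J_h$, where $R\le\min J_h\lesssim\min J+\mu\gamma$.
\end{proof}

For exact coding we have $\gamma=0$ and $\cR_h=\mu\sum_i\|c_i\|_{L^1}$. At a minimizer, \eqref{eq:collapse} is then \eqref{eq:introcollapse}, which is trivial for $\eps>\frac12$.

In the next theorem $\Phi$ and $\alpha$ are fixed, while the other parameters may depend on $h$. We assume that, as $h\to0$,
\begin{equation}\label{eq:scaling}
 \ell_h=p_hh\to0,\qquad(\kappa_h,\mu_h)\to(\kappa,\mu)\in(0,\infty]^2\setminus\{(\infty,\infty)\}.
\end{equation}
The functional $J$ is formed with the limiting parameters. We refer to \cite{Braides} for $\Gamma$-convergence.

\begin{theorem}[Continuum limit]\label{thm:limit}
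Assume \eqref{eq:scaling}.
\begin{itemize}
\item[(i)] If $\cR_h(u_h,D_h)$ is bounded, then $(u_h)$ is precompact in $U$.
\item[(ii)] The functionals $\min_DJ_h(\cdot,D)$, extended by $+\infty$ outside $U_h$, $\Gamma$-converge to $J$ on $U$.
\item[(iii)] Let $(u_h,D_h)$ minimize $J_h$. Then $\min J_h\to\min J$, every cluster point of $(u_h)$ minimizes $J$, and $\Delta_h(u_h,D_h)\to0$.
\item[(iv)] In (iii), let $\mu<\infty$ and $u_h\to u$, where $u$ is not $\gamma$-Lipschitz. (For $\gamma=0$ this means that $u$ is not constant.) Then the codes of $(u_h,D_h)$ satisfy
\[
 \frac1{\|C\|_1}\sum_i\dist(d_i,V)^2\,\|C_i\|_1\to0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:scaling}, the functions $\psi_{\kappa_h,\mu_h}$ eventually have a common minorant of linear growth. Hence $\|Xu_h\|_{L^1}$ is bounded. By Lemma~\ref{lem:local}, $(u_h^\sharp)$ is bounded in $BV(\Omega)$ and $\|u_h^\sharp-u_h\|_{L^1}\to0$.

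(ii) Let $u_h\to u$ with $J_h(u_h,D_h)$ bounded. Fix $s>0$ and apply Proposition~\ref{prop:lower} with $\eps=\ell_h/s\to0$. The functions $v_h=G_s*u_h^\sharp$ converge to $G_s*u$ in $C^2$, and $\psi_{\kappa_h,\mu_h}\to\psi$ locally uniformly. Passing to the limit, and then letting $s\downarrow0$, we find
\begin{equation}\label{eq:liminf}
 \cT(u)\le\liminf_{h\to0}\big(\cR_h-\tfrac14\Delta_h\big)(u_h,D_h),\qquad
 \|\nabla u\|_{L^2}\le\liminf_{h\to0}\|\nabla^hu_h\|_{L^2}.
\end{equation}
With (A1), this gives the lower bound. For smooth $z\in U$, Lemma~\ref{lem:taylor} with $\eps=\sqrt{\ell_h}$ shows that $\Dh(G_{\sqrt{\ell_h}}*z)$ is a recovery sequence. A general $u$ is approximated by $z=G_t*u$, for which $J(z)\to J(u)$ as $t\downarrow0$. The upper bound follows because the $\Gamma$-limsup is lower semicontinuous.

(iii) The first two claims are the standard consequences of (i) and (ii). Along any convergent subsequence, \eqref{eq:liminf} gives $\min J\le\min J-\frac14\limsup\Delta_h$.

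(iv) By (iii), it suffices to show that $\sum_i\|c_i\|_{L^1}$ stays away from zero. Suppose that it tends to zero along a subsequence. Each term of $J_h$ satisfies its own lower bound and their sum converges, so $\cR_h(u_h,D_h)\to\cT(u)$. By \eqref{eq:average}, $\rp^\top Xu_h\to\nabla u$ in distributions. The fields $g_h=\rp^\top(Xu_h-D_hc)$ have the same limit, and $\|g_h\|_{L^2}^2\le2\cR_h(u_h,D_h)/\kappa_h$.

If $\kappa=\infty$, it follows that $u$ is constant. If $\kappa<\infty$, then $u\in H^1(\Omega)$ and $\frac\kappa2\|\nabla u\|_{L^2}^2\le\cT_\theta(u)$ for every $\theta$. Since $\psi(t)\le\kappa t^2/2$, with equality only for $|t|\le\gamma$, this forces $|\nabla u|\le\gamma$. Both cases contradict the hypothesis.
\end{proof}

\begin{remark}[The possible limits]
For $\kappa=\infty$ the limit is a rotated anisotropic TV, and for finite $\kappa$ and $\mu$ it is the Huber version. If $\lambda$, $\beta$ and $p$ are simply kept fixed, then $\mu=\infty$ and $\cT(u)=\frac\kappa2\|\nabla u\|_{L^2}^2$. In that case the only effect of dictionary learning in the limit is to replace $\alpha$ by $\alpha+\lambda\sigma^2$, which is $\alpha+336\lambda$ for $p=8$.

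The scalings excluded in \eqref{eq:scaling} are trivial. If $\min(\kappa_h,\mu_h)\to0$, the recovery sequence above shows that the dictionary term disappears. If both parameters diverge, monotonicity in $(\kappa,\mu)$ shows that only constants have finite limiting energy.
\end{remark}

\begin{remark}[The function space formulation]
In problem $(P_0)$ of \cite{DHS} one has $\alpha>0$, the unknown is a Sobolev function, and only the dictionary term sees $\Dh u$. Our proofs cover the periodic version of this problem. One applies Proposition~\ref{prop:lower} to $\Dh u$ and omits the pixel averaging in the competitors. Theorem~\ref{thm:limit} is unchanged, and \eqref{eq:collapse} acquires the additional term $A\Lambda h\|\nabla u\|_{L^1}$.
\end{remark}

\subsection{Stationary points and overcomplete dictionaries}
Alternating schemes, including the nested scheme of \cite{DHS}, are designed to approach stationary points. Under (A3), we call $u$ \emph{stationary} for $\Phi+\mathcal Q$, with $\mathcal Q$ convex, if it minimizes $z\mapsto\int\Phi'(u)z+\mathcal Q(z)$ over the admissible set. If $(u,D,C)$ is a stationary point of \eqref{eq:intro}, then $C$ is the optimal code and $u$ is stationary for $J_h(\cdot,D)$ in this sense. The next theorem imposes no optimality on the dictionaries, so it also covers dictionaries trained in advance.

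\begin{theorem}[Limits of stationary points]\label{thm:stationary}
Assume (A3) and \eqref{eq:scaling} with $p$ fixed. Let $D_h\in O_K$ be arbitrary, and let $u_h$ be stationary for $J_h(\cdot,D_h)$. Then a subsequence of $(u_h,D_h)$ converges to some $(u,D)$. For every such limit, $u$ is stationary for $\Phi+\frac\alpha2\|\nabla\cdot\|_{L^2}^2+\cT^D$, where
\[
 \cT^D(u)=\int\sum_i\psi(m_i\cdot\nabla u),\qquad m_i=\rp^\top d_i,\qquad\text{and}\qquad\cT\le\cT^D\le p\,\cT .
\]
\end{theorem}
\begin{proof}
Comparing $u_h$ with a constant gives $\cR_h(u_h,D_h)\le(b-a)\|\Phi'(u_h)\|_{L^1}$. Compactness follows from Theorem~\ref{thm:limit}(i).

Let $(u_h,D_h)\to(u,D)$ and $v_h=G_s*u_h^\sharp$. By \eqref{eq:convexcomb} and \eqref{eq:consistent},
\[
 \cR_h(u_h,D_h)\ge\cR_h(\Dh v_h,D_h)\to\cT^D(G_s*u).
\]
Hence $\liminf\cR_h(u_h,D_h)\ge\cT^D(u)$. For smooth $z\in U$, \eqref{eq:consistent} also gives $\cR_h(\Dh z,D_h)\to\cT^D(z)$. We can therefore pass to the limit in the inequality that compares $u_h$ with $\Dh z$, using (A3) and the second part of \eqref{eq:liminf}. General $z\in U$ are reached through $G_t*z$.

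The bound $\cT\le\cT^D$ follows from Lemma~\ref{lem:frame}. Concavity of $\phi$ and convexity of $\psi$ give $\sum_i\psi(m_i\cdot\xi)\le K\psi(|\xi|/\sqrt K)\le p\,\psi(|\xi|)$, whence $\cT^D\le p\,\cT$.
\end{proof}

Now let $D$ range over the $K\times n$ matrices with columns of norm at most one, as is usual for overcomplete dictionaries \cite{MBP}. For a matrix $B$ with $n$ columns, put
\[
 W_B(y)=\min_{c\in\R^n}\ \frac\kappa2|y-Bc|^2+\mu|c|_1 .
\]
The dictionary term is now $\cR_h(u,D)=\int W_D(Xu)$, and $\Delta_h$ is defined with any optimal code.

\begin{theorem}[Overcomplete dictionaries]\label{thm:over}
Fix $n\ge2$ and $\kappa,\mu<\infty$, and let $\ell_h\to0$. Then Theorem~\ref{thm:limit}(i)--(iii) hold with $\cT$ replaced by
\[
 \cT^{(n)}(u)=\min_B\int W_B(\nabla u),
\]
where $B$ ranges over the $2\times n$ matrices with unit columns. Moreover,
\[
 \int\psi(|\nabla u|)\le\cT^{(n)}(u)\le\frac1{\cos(\pi/2n)}\int\psi(|\nabla u|).
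\]
\end{theorem}
\begin{proof}
Since $|Dc|\le|c|_1$, we have $W_D(y)\ge\psi(|y|)$, and likewise for $B$. This gives compactness, as before, and the first inequality.

Given $D$, choose $B$ with unit columns $b_i$ such that $\rp^\top d_i=|m_i|b_i$, where $m_i=\rp^\top d_i$. If $c$ is optimal for $W_D(Y)$, we use $(|m_i|c_i)_i$ as a code for $\rp^\top Y$. Since $1-|m_i|\ge\frac12\dist(d_i,V)^2$, we get
\[
 \int W_B(\rp^\top Xu)\le\cR_h(u,D)-\tfrac12\Delta_h(u,D).
\]
By \eqref{eq:convexcomb}, the left-hand side does not increase if $u$ is replaced by $G_s*u^\sharp$. The function $W_B(\xi)$ is jointly continuous, and $B$ ranges over a compact set. With \eqref{eq:consistent}, we obtain \eqref{eq:liminf} for $\cT^{(n)}$.

For the upper bound take $D=\rp B$. Then $W_D(Y)=W_B(\rp^\top Y)+\frac\kappa2\dist(Y,V)^2$, so by \eqref{eq:consistent} the functions $\Dh z$ form a recovery sequence for smooth $z$. The rest of the argument is that of Theorem~\ref{thm:limit}.

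Finally, let $b_i=e_{\pi i/n}$. The convex hull of the vectors $\pm b_i$ contains the disc of radius $\cos(\pi/2n)$. Hence $W_B(\xi)\le\psi(|\xi|)/\cos(\pi/2n)$.
\end{proof}

For $n=256$ atoms, the limit thus differs from the isotropic Huber-TV functional by a relative amount of less than $2\cdot10^{-5}$.

\section{Identifiability and choice of the parameters}\label{sec:choice}
Theorem~\ref{thm:collapse} forces the dictionary to collapse when $\Lambda\ell\ll\mu$. We now examine two ways to stay out of this regime while refining the mesh.

\subsection{A weight below the patch size}
For a true image $u^\dagger\in U_h$, let $\mathcal L(D)=\cR_h(u^\dagger,D)/\mu$. This is the loss that one would minimize to train a dictionary on the clean patches. The geometric hypothesis below describes piecewise constant images with edges of bounded total length. The stability hypothesis holds, for instance, in denoising.

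\begin{theorem}[Identification of a good dictionary]\label{thm:ident}
Let $\alpha=0$, $\mu<\infty$ and $\Phi(u)=\frac12\|F(u)-f^\delta\|^2$ with $\|F(u^\dagger)-f^\delta\|\le\delta$. Suppose that, for some $L>0$, the field $Xu^\dagger$ vanishes outside a set $\Sigma$ of measure at most $L\ell$, and
\[
 \|z-u^\dagger\|_{L^2}\le L\|F(z)-F(u^\dagger)\|\qquad\text{for all }z\in U_h .
\]
Then every minimizer $(u,D)$ of $J_h$ satisfies
\[
 \int_\Sigma|Xu-Xu^\dagger|\le A'\sqrt{\frac{\mu+\delta^2}\ell},\qquad
 \mathcal L(D)\le\min\mathcal L+\frac{\delta^2}{2\mu}+A'\sqrt{\frac{\mu+\delta^2}\ell},
\]
where $A'$ depends only on $p$, $L$ and $b-a$.
\end{theorem}
\begin{proof}
Since $|Xu^\dagger|\le4(b-a)/\ell$, we have $\mathcal L\le4pL(b-a)$. Minimality gives
\[
 \tfrac12\|F(u)-f^\delta\|^2+\cR_h(u,D)\le\tfrac12\delta^2+\mu\min\mathcal L .
\]
Hence $\|u-u^\dagger\|_{L^2}\le A'\sqrt{\mu+\delta^2}$. The first claim follows from \eqref{eq:consistent} and the Cauchy--Schwarz inequality on $\Sigma$. As $\Psi$ is $\mu p$-Lipschitz,
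\[
 \mu\mathcal L(D)\le\cR_h(u,D)+\mu p\int_\Sigma|Xu-Xu^\dagger|,
\]
and the second claim follows.
\end{proof}

Thus $\delta^2\ll\mu\ll\ell$ is a sufficient parameter rule for learning the dictionary. If $\delta^2\gtrsim\Lambda\ell$, however, the classical rule $\delta^2\ll\mu$ of regularization theory already places the problem in the regime of Theorem~\ref{thm:collapse}.

\subsection{Patches of fixed physical size}
Let $\mathcal H=L^2((0,1)^2)$. For $\ell>0$, define the continuous patch field $\mathbf Xu\in L^2(\Omega,\mathcal H)$ and the associated regularizer by
\[
 \mathbf Xu(x)=\frac{\sqrt{12}}\ell\Big(u(x+\ell\,\cdot)-\int_{(0,1)^2}u(x+\ell y)\,dy\Big),\qquad
 \cR^\ell(u)=\inf_{(d_i)}\int\sum_{i=1}^\infty\psi(\langle d_i,\mathbf Xu\rangle).
\]
The infimum is taken over all orthonormal bases of $\mathcal H$.

\begin{theorem}[A resolution-independent regularizer]\label{thm:fixed}
Fix $\kappa,\mu<\infty$ and let $p_hh\to\ell>0$. Then $\min_D\cR_h(u_h,D)\to\cR^\ell(u)$ whenever $U_h\ni u_h\to u$ in $U$. If $\alpha>0$, minimizing images of $J_h$ converge, along subsequences, to minimizers of $\Phi+\frac\alpha2\|\nabla\cdot\|_{L^2}^2+\cR^\ell$.
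\end{theorem}
\begin{proof}
Identify $\R^K$ isometrically with the step functions on the $p\times p$ grid in $(0,1)^2$. Then $Xu_h\to\mathbf Xu$ in $L^2(\Omega,\mathcal H)$. This is clear for $u_h=\Dh u$ with $u$ continuous, and the general case follows from the first bound in \eqref{eq:consistent}. Every $D\in O_K$ extends to an orthonormal basis of $\mathcal H$, and \eqref{eq:lip} holds in $\mathcal H$ as well. Hence $\liminf\min_D\cR_h(u_h,D)\ge\cR^\ell(u)$.

For the converse, we use that for every orthonormal basis
\[
 \sum_i\psi(\langle d_i,Y\rangle)=\frac\kappa2\Big(\|Y\|^2-\sum_i\big(|\langle d_i,Y\rangle|-\gamma\big)_+^2\Big).
\]
Fix a basis of $\mathcal H$ and an integer $k$. Project its first $k$ vectors onto $\R^K$, apply the Gram--Schmidt procedure, and complete the result to some $D_h\in O_K$. Since $p_h\to\infty$, these $k$ atoms converge to the original ones. Keep only the first $k$ terms of the last sum, let $h\to0$, and then let $k\to\infty$. This gives $\limsup\min_D\cR_h(u_h,D)\le\cR^\ell(u)$.

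The final assertion follows from the compactness and $\Gamma$-convergence of the discrete Dirichlet energies.
\end{proof}

This limit is not of TV type. The centred patches of $u(x)=\bar u+t\cos(2\pi k\cdot x)$, $k\in\mathbb Z^2$, lie in a two-dimensional subspace of $\mathcal H$. Choosing two atoms in that subspace gives $\cR^\ell(u)\le5\mu|t|/\ell$ for every $k$, whereas $\cT(u)\to\infty$ as $|k|\to\infty$ if $t\ne0$. A fixed physical patch size therefore preserves the ability to learn textures.

\section{An explicit example}\label{sec:example}
We test the theory on denoising a noise-free stripe. Let $N$ be even, and let
\[
 [a,b]=[0,1],\qquad f=\mathbf 1_{\{0\le x_1<1/2\}},\qquad\Phi(u)=\tfrac12\|u-f\|_{L^2}^2,\qquad\alpha=0,\qquad\kappa=\infty,\qquad\mu\le\tfrac1{16}.
\]
Then $\Lambda=1$ and $\eps=\sqrt{\ell/\mu}$. The TV reconstruction with weight $\mu$ is $u^*=4\mu+(1-8\mu)f$.

\begin{theorem}[Sharpness of the rates]\label{thm:sharp}
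The function $u^*$ is the minimizer of $J$, and $\min J=2\mu-8\mu^2$. For every $p\ge3$ there is $\eps_p>0$ such that, if $\eps\le\eps_p$, every minimizer $(u,D)$ of $J_h$ satisfies
\[
 \Delta_h(u,D)\ \asymp_p\ \min J_h-\min J\ \asymp_p\ \|u-u^*\|_{L^2}^2\ \asymp_p\ \mu\eps .
\]
Moreover, the values of $u$ on adjacent pixels differ by at most $A_p\eps$.
\end{theorem}
\begin{proof}
We proceed in three steps.

\emph{Step I: upper bounds.} Let $\zeta(x)=1-4\dist(x_1,\mathbb Z)$ and $\zeta'=\partial_1\zeta$. Then $|\zeta|\le1$ and $u^*-f=\mu\zeta'$. With $J^*=2\mu-8\mu^2$, expanding the square gives
\[
 \Phi(z)=J^*+\tfrac12\|z-u^*\|_{L^2}^2+\mu\int\zeta'z\qquad(z\in U).
\]
We have $\cT(z)\ge\mu\int|\nabla z|\ge-\mu\int\zeta'z$, with equality for $z=u^*$. This proves the first assertion.

By \eqref{eq:average} and the bound $\|\zeta'(\cdot+y)-\zeta'\|_{L^1}\le16|y_1|$,
\[
 \cR_h(u,D)\ge\mu\int\zeta\,(\rp^\top Xu)_1\ge-\mu\int\zeta'u-A\mu\ell .
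\]
Since $\ell\le\eps^2$, we obtain
\begin{equation}\label{eq:calib}
 \min J_h-\min J\ge\tfrac12\|u-u^*\|_{L^2}^2-A\mu\eps^2 .
\end{equation}
Put $\eta=\Delta_h(u,D)/\mu$. Theorem~\ref{thm:collapse} and \eqref{eq:calib} now give
\begin{equation}\label{eq:upperex}
 \min J_h-\min J\lesssim\mu\eps,\qquad\|u-u^*\|_{L^2}^2\lesssim\mu\eps,\qquad\eta\lesssim\eps .
\end{equation}

\emph{Step II: the increments of $u$ are at most $A_p\eta$.} The functional $J_h(\cdot,D)$ is strictly convex and invariant under vertical grid translations. Hence $u$ depends only on $x_1$. We write its values as $u_j$, $j\in\mathbb Z_N$, and put $g_j=u_{j+1}-u_j$. All patches $Xu(x)$ are orthogonal to the vertical ramp $r=\rp(0,1)$.

Let $Z$ be the span of the atoms with $w_i>2/3$. Then $\dim Z\le2$ and $\int\dist(Xu,Z)\le3\eta$. If $\dim Z=2$, the projection of $r$ onto $Z$ has squared norm at least $\frac43-1=\frac13$. In that case $\dist(Y,Z\cap r^\perp)\le2\dist(Y,Z)$ for all $Y\perp r$. In every case there is therefore a unit vector $d\in\R^K$ with
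\[
 \int\dist(Xu,\R d)\le6\eta .
\]
Since $p\ge3$, we can choose a unit vector $(t_0,t_1)$ such that the linear form
\[
 Y\mapsto t_0\big(Y_{(1,0)}-Y_{(0,0)}\big)+t_1\big(Y_{(2,0)}-Y_{(1,0)}\big)
\]
vanishes at $d$. Evaluating it on $Xu$ and integrating its modulus gives
\[
 \sum_j|t_0g_j+t_1g_{j+1}|\lesssim_p\eta .
\]
Suppose that $t_0t_1>0$. The image with values $(t_0u_j+t_1u_{j+1})/(t_0+t_1)$ then has oscillation at most $A_p\eta$. It also lies within $\|u-u^*\|_{L^2}+\sqrt{2h}$ of $u^*$ in $L^2$. For small $\eps$ this contradicts \eqref{eq:upperex}, because $u^*$ has distance at least $\frac14$ from the constants.

Hence $t_0t_1\le0$. Reversing the order of the indices if necessary, we have $g_{j+1}=\vartheta g_j+s_j$ with $\vartheta\in[0,1]$ and $\sum_j|s_j|\lesssim_p\eta$. Since $\sum_jg_j=0$, some $g_j$ is nonpositive and some $g_j$ is nonnegative. Iterating from these two indices gives $\max_j|g_j|\le\sum_j|s_j|\lesssim_p\eta$. With \eqref{eq:upperex}, this proves the last assertion.

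\emph{Step III: lower bounds.} The function $u^*$ jumps by at least $\frac12$ at $x_1=0$. By Step II, $|u_k-u_{-1-k}|\le\frac14$ for $0\le k<1/(A_p\eta)$. Each such pair with $k<N/2$ contributes at least $h/32$ to $\|u-u^*\|_{L^2}^2$. Therefore
\[
 \|u-u^*\|_{L^2}^2\gtrsim_p\min(1,h/\eta).
\]
Recall that $h=\mu\eps^2/p$. Comparison with \eqref{eq:upperex} shows, for small $\eps$, that $\eta\gtrsim_p\eps$ and $\|u-u^*\|_{L^2}^2\gtrsim_p\mu\eps$. The lower bound for $\min J_h-\min J$ now follows from \eqref{eq:calib}.
\end{proof}

\begin{remark}[Contrast and sharpness of edges]
For fixed $\mu$ and $h\to0$, dictionary learning loses the contrast $8\mu$, exactly as TV does. In addition, it spreads the edge over at least $1/(A_p\eps)$ pixels, a number that grows like $\sqrt N$, whereas $u^*$ keeps it sharp. Theorem~\ref{thm:ident} applies to the same example. For $\mu\ll\ell$, the patches at the edge converge to the true step patches, which are not ramps when $p\ge3$. The transition therefore takes place at $\mu\asymp_p\ell$.
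\end{remark}

\section{Conclusion and Outlook}
We have determined what blind $\ell^1$ dictionary learning computes when its patches become small compared with the image. Orthogonal dictionaries give a rotated anisotropic total variation, its Huber version, or the Dirichlet energy. At global minimizers the dictionary collapses to at most two ramps, at the sharp rate $\sqrt{\Lambda\ell/\mu}$. The contrast bias of total variation reappears in the limit. For a method that is both resolution independent and data adaptive, one should fix $\kappa$, $\mu$ and the physical patch size, and let the number of pixels per patch grow.

Three questions remain open. Our lower bound uses convexity, so it does not cover the $\ell^0$ penalty of \cite{RB15}, for which we expect a free discontinuity limit. Lemma~\ref{lem:frame} is planar, and we do not know the optimal dictionaries for volumetric images. Finally, Theorem~\ref{thm:stationary} describes the images at stationary points but does not say which anisotropy a given algorithm selects.

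\appendix
\section*{Appendix A: Proofs of the smoothing estimates}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $M^2=\int\psi(|Xu|)$ and
\[
 \tau(k)=\Big(\int\psi\Big(\frac{u(x+hk)-u(x)}\ell\Big)dx\Big)^{1/2},\qquad k\in\R^2 .
\]
The function $\tau$ is even. It is subadditive because $\sqrt\psi$ is. On $\Omega_j$ we have
\[
 |Xu|^2=\frac1{2K\sigma^2h^2}\sum_{q,q'\in Q}(u_{j+q}-u_{j+q'})^2\ge\frac1{K^2}\sum_{q,q'\in Q}\Big(\frac{u_{j+q}-u_{j+q'}}\ell\Big)^2 .
\]
Concavity of $\phi$ therefore gives $\sum_{q,q'}\tau(q-q')^2\le K^2M^2$.

Let $k\in\mathbb Z^2$ with $|k|_\infty\le p/2$. At least $K/4$ points $q\in Q$ satisfy $q+k\in Q$. For these points and all $q'\in Q$ we have $\tau(k)\le\tau(q+k-q')+\tau(q-q')$. Taking quadratic means gives $\tau(k)\le4M$. Every integer vector with $|k|_\infty\le p$ is a sum of three such vectors. For non-integer $k$, the value $\tau(k)^2$ is a convex combination of the values at the neighbouring lattice points. Hence
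\[
 \tau(k)\le12M\qquad\text{for all }k\in[-p,p]^2 .
\]
Now $\partial_1u^\sharp$ is an average of translates of $(u(\cdot+(\ell,0))-u)/\ell$, and similarly for $\partial_2u^\sharp$. The function $(u^\sharp-u)/\ell$ is an average of the functions $(u(\cdot-y)-u)/\ell$ with $y\in[0,\ell]^2$. Jensen's inequality and \eqref{eq:sandwich} give
\[
 \int\psi(|\nabla u^\sharp|)+\int\psi\big((u^\sharp-u)/\ell\big)\lesssim M^2 .
\]
This proves the first estimate, and the case $\psi=|\cdot|$ proves the second. The third holds because a difference quotient of step $\ell$ is an average of $p$ difference quotients of step $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $s=\ell/\eps$ and $E=Xv-\rp\nabla v$. The function $v$ is entire. For $x\in\Omega_j$ we have
\[
 (\Dh v)_{j+q}=\int_{[0,1)^2}v(x+y)\,dt,\qquad y=h(j+q+t)-x,\qquad|y|_\infty\le\ell .
\]
Insert the Taylor series $v(x+y)=\sum_\nu\partial^\nu v(x)\,y^\nu/\nu!$. The average of $y^\nu$ over $t$ is a polynomial in $q$ of degree at most $|\nu|$, bounded by $\ell^{|\nu|}$ on $Q$. After centring and dividing by $\sigma h$, the constant term vanishes and the linear terms give $\rp\nabla v(x)$. Thus
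\[
 E(x)=\sum_{|\nu|\ge2}\frac{\ell^{|\nu|-1}}{\nu!}\,\partial^\nu v(x)\,b_\nu(x),\qquad b_\nu(x)\in V_{|\nu|},\qquad|b_\nu(x)|\le\frac{p^2}\sigma\le4 .
\]
Since $\dim V_n\le(n+1)^2$, the choice of $D_\theta$ gives $|D_\theta^\top b_\nu|_1\le4(|\nu|+1)$.

Let $\nu'$ be obtained from $\nu$ by lowering one nonzero entry by one. Then $|\partial^\nu v|\le|\partial^{\nu'}G_s|*|\nabla z|$. The $L^2$ norms of the Hermite polynomials give $\|\partial^{\nu'}G_s\|_{L^1}\le s^{1-|\nu|}\sqrt{\nu!}$. Hence $|D_\theta^\top E|_1\le k*|\nabla z|$ for a kernel $k\ge0$ with
\[
 \|k\|_{L^1}\le\sum_{|\nu|\ge2}\frac{4(|\nu|+1)}{\sqrt{\nu!}}\,\eps^{|\nu|-1}\lesssim\eps .
\]
By \eqref{eq:sandwich}, Jensen's inequality and the monotonicity of $\psi(t)/t^2$,
\[
 \int\psi(|E|/\eps)\le\int\Psi(D_\theta^\top E/\eps)\le\int\psi\big(\eps^{-1}k*|\nabla z|\big)\lesssim\int\psi(|\nabla z|).
\]
This is the first assertion. Since $\Psi(D_\theta^\top\rp\xi)=\psi_\theta(\xi)$, inequality \eqref{eq:perturb} gives
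\[
 \cR_h(\Dh v,D_\theta)\le(1+2\eps)\cT_\theta(v)+A\eps\int\psi(|\nabla z|)\le(1+A\eps)\cT_\theta(z).\qedhere
\]
\end{proof}

\end{document}
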